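\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\sym}{\mathrm{sym}}

\begin{document}

\begin{abstract}
We determine the least bandwidth at which a (possibly unstable) nonlinear sampled plant can be made to satisfy a specification given by a finite automaton. The plant is of class $C^2$, has no disturbances and satisfies a controllability condition, and the specification has to be met with a margin. The controller is located at the actuator, starts from a finite description of the initial state, and receives packets with unknown bounded delays. We first show that the least bandwidth equals an open-loop escape rate, and that finite-state encoders and controllers work at every larger bandwidth. We then prove a variational formula: the escape rate is the infimum, over stationary motions allowed by the automaton, of the sum of the positive Lyapunov exponents minus the entropy of the state given the input. No hyperbolicity is assumed.
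\end{abstract}

\title[An Exact Data-Rate Theorem for Symbolic Control]{An Exact Data-Rate Theorem for Symbolic Control of Unstable Nonlinear Plants under a Controllability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

In a Networked Control System (NCS) the feedback loop is closed over a link with limited bandwidth and uncertain timing. Symbolic methods produce finite controllers for such systems from specifications written as automata. Borri, Pola and Di Benedetto \cite{BPD12} extended these methods to unstable nonlinear plants; see also \cite{BPD19}. For an unstable plant, however, the bandwidth can decide whether any controller exists. Two questions are left open in \cite{BPD12}:
\begin{itemize}
\item[(i)] What is the least bandwidth at which a given specification can be enforced, and do symbolic controllers need more than arbitrary ones?
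\item[(ii)] How is this bandwidth determined by the instability of the plant and by the specification?
\end{itemize}

For linear plants, and for nonlinear plants near an equilibrium, the least rate is the sum of the logarithms of the moduli of the unstable eigenvalues \cite{TM04,NEMM04}. For nonlinear invariance problems it is expressed by topological feedback entropy or invariance entropy \cite{NEMM04,CK09}. These quantities count the input sequences needed to serve all initial states, and the difficulty is to evaluate them. Kawan bounded invariance entropy from above by Lyapunov exponents of periodic trajectories \cite{K11a} and from below by escape rates \cite{K11b}. Finite abstractions give numerical upper bounds \cite{TKZ22}. An exact formula is known for a class of uniformly hyperbolic control sets \cite{DK16}.

The closest earlier work is \cite{KD18,K20}, where lower bounds of the form ``unstable volume growth minus entropy'' are proved under partial or uniform hyperbolicity. In \cite{K20} the bound is shown to be tight in two extreme cases. To our knowledge, neither a matching upper bound in general nor an exact formula without hyperbolicity has been available. Some restriction on the constraints is necessary, because exact invariance of a thin set can require a positive rate when no Lyapunov exponent is positive \cite{Y26}.

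We consider disturbance-free $C^2$ plants, open constraints that must be met with a margin, and a controller placed at the actuator and initialized with a finite description of the initial state. We assume a controllability condition, which holds for instance if the sampled linearization is controllable in a fixed number of steps along every admissible trajectory. In this setting we answer both questions:
\begin{itemize}
\item[(i')] The least bandwidth is the exponential rate at which the volume of states obeying the specification decays under the best \emph{open-loop} input, within the cheapest controllable region that the plant can reach. Symbolic controllers work at every larger bandwidth, for every bound on the delays (Theorem \ref{th:escape}).
\item[(ii')] With sampling time $\tau$ and set of initial states $X_0$, the least bandwidth $B^\ast$ satisfies
\[
\tau B^{\ast}=\max_{x\in X_0}\ \inf_{\nu}\ \bigl(\lambda^{+}(\nu)-h(\nu)\bigr).
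\]
Here $\nu$ ranges over the ergodic controlled motions that obey the specification and can be reached from $x$, $\lambda^+$ is the sum of the positive Lyapunov exponents, and $h$ is the entropy rate of the state given the input (Theorem \ref{th:main}).
\end{itemize}
Thus the link must carry the information produced by the instability, less the part that the specification allows to remain uncorrected.

For (i') we combine the volume bound of \cite{CK09,K11b} with a random covering argument in the style of Rogers \cite{R57}. One long input word is reused forever, and the packets only select a short prefix that steers the state into the set where this word works. For (ii') we extend the relation between escape rates and pressure, known for Axiom A systems \cite{BR75}, and as an inequality for smooth maps \cite{Y90}. Controllability supplies the reverse inequality, since it lets us join independent pieces of trajectories. That step borrows ideas from Ma\~n\'e's proof of Pesin's formula \cite{M81}, from its counterpart for random maps \cite{LY88}, and from Katok's use of returns to a set with uniform estimates \cite{Ka80}.

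\section{Notation}

Logarithms are to base $2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\vol$ for Lebesgue measure and $\#$ for cardinality. For $\mu>0$, $[x]_\mu$ is a point of $\mu\mathbb{Z}^n$ nearest to $x$, with ties broken by a fixed rule. Cubes are closed, and $\frac12W$ is the cube with the same center as $W$ and half its side. For a matrix $A$ with singular values $s_i$ we set $\|A\|_\wedge=\prod_i\max\{1,s_i\}$. This is the norm of the map induced on the exterior algebra, so it is submultiplicative. Shannon entropy and conditional entropy are denoted by $\Ent(\cdot)$ and $\Ent(\cdot\,|\,\cdot)$. The infimum of the empty set is $+\infty$.

\section{Networked Control Systems}\label{sec:ncs}

The plant is $\dot x=f(x,u)$, with $x\in\R^n$ and $u$ in an open set $U\subseteq\R^m$. We assume that $f$ is $C^2$ and that the plant is forward complete. A sensor and a Zero-order-Holder (ZoH) act with period $\tau$, so that the samples obey
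\[
x_{t+1}=F(x_t,u_t),\qquad t=0,1,2,\dots
\]
We write $\varphi_t(x,\bu)$ for the state reached from $x$ in $t$ steps under the input word $\bu$. The only property of $F$ that we use is the following one, which holds automatically for sampled flows.
\begin{itemize}
\item[(H1)] The map $F:\R^n\times U\to\R^n$ is $C^2$ and $\partial_xF$ is everywhere invertible.
\end{itemize}
Property (H1) is assumed throughout. The set $X_0$ of initial states is nonempty, compact and equal to the closure of its interior.

A \emph{specification} $\mathcal Q$ is a finite directed graph with a set of initial nodes and an open set $O_q\subseteq\R^n$ attached to each node $q$. A \emph{run} is a walk in this graph. We set
\[
Z=\{(x,q): x\in O_q\},
\]
regarded as a disjoint union of open subsets of $\R^n$.

An encoder at the sensor sends packets to a controller at the ZoH over a link of bandwidth $B>0$. The link serves one packet at a time, and a packet of $b$ bits takes $b/B+\Delta$ seconds. The delay $\Delta\in[\Delta_{\min},\Delta_{\max}]\subset[0,\infty)$ is unknown and varies from packet to packet. As in \cite{BPD12}, it accounts for access times, computation, congestion and a bounded number of dropouts.

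\begin{definition}
A \emph{scheme} consists of:
\begin{itemize}
\item a map $\sigma$ from $X_0$ to a finite set, whose value $\sigma(x_0)$ is known at both ends at time $0$;
\item a schedule of packet lengths and release instants, depending only on $\sigma(x_0)$;
\item an encoder, which fills each packet as a function of the samples taken so far;
\item a controller, which selects $u_t$ as a function of $t$, $\sigma(x_0)$ and the packets delivered by time $t\tau$.
\end{itemize}
The scheme is \emph{symbolic} if, for some $\mu_x,\mu_u>0$, we have $\sigma(x_0)=[x_0]_{\mu_x}$, the encoder and the controller are finite-state machines, the encoder reads only $[x_t]_{\mu_x}$, and the inputs lie in a finite subset of $\mu_u\mathbb Z^m\cap U$.

The scheme \emph{enforces} $\mathcal Q$ if there are compact sets $Z'\subset Z$ and $U'\subset U$ with the following property. For every $x_0\in X_0$ and all delays, there is a run $(q_t)$ from an initial node such that $(x_t,q_t)\in Z'$ and $u_t\in U'$ for all $t\ge0$.
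\end{definition}

\begin{problem}
Determine the infimum $B^\ast$ of the bandwidths at which some scheme enforces $\mathcal Q$, and the corresponding infimum $B^\ast_{\sym}$ for symbolic schemes.
\end{problem}

The initial symbol corresponds to the matching of the initial states of plant and controller in \cite{BPD12}. Our architecture differs from that of \cite{BPD12} in two respects. The sensor may encode its measurement. Also, the controller has memory and is located at the ZoH, so that delays affect the arrival of information but not the instants at which inputs switch.

In \cite{BPD12} the nodes are points of $\R^n$, to be tracked within a precision $\varepsilon$. If $O_q$ is the open $\varepsilon$-ball around $q$, our definition asks for some precision smaller than $\varepsilon$. Since $B^\ast$ and $B^\ast_{\sym}$ are monotone in $\varepsilon$, allowing precision exactly $\varepsilon$ changes them for at most countably many $\varepsilon$.

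For lower bounds we need a single fact about the network. Fix the sequence of delays, and let $\mathcal W_t$ be the set of words $(u_0,\dots,u_{t-1})$ produced as $x_0$ ranges over $X_0$. Given $\sigma(x_0)$, the delivery instants are fixed, and at most $B\tau t$ bits arrive by time $t\tau$. Hence
\begin{equation}\label{eq:count}
\#\mathcal W_t\le \#\sigma(X_0)\cdot 2^{B\tau t}.
\end{equation}

\section{Paths, Connectors and Classes}

\begin{definition}
A \emph{path} is a sequence of states $z_t=(x_t,q_t)\in Z$ and inputs $u_t\in U$ such that $x_{t+1}=F(x_t,u_t)$ and $(q_t)$ is a run. A path of length $k$ is \emph{regular} if the derivative of $x_k$ with respect to $(u_0,\dots,u_{k-1})$ has rank $n$. We write $z\Rightarrow z'$ if a regular path leads from $z$ to $z'$.
\end{definition}

By (H1), a finite path that contains a regular path is regular. Our controllability assumption is a version of the inner pair condition of \cite{CKl00}.
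\begin{itemize}
\item[(H2)] There is $\ell\ge1$ such that $z\Rightarrow z'$ whenever a path of length $\ell$ leads from $z$ to $z'$.
\end{itemize}
It holds if all paths of length $\ell$ are regular. It also holds if $z\Rightarrow z'$ for all $z,z'\in Z$.

\begin{lemma}\label{lem:conn}
Let $(y_\ast,q)\Rightarrow(y'_\ast,q')$. There are cubes $W,W'$ centered at $y_\ast,y'_\ast$, a cube $\Omega\subset\R^n$, an integer $k$, an affine map $a:\Omega\to U^k$, a $C^1$ map $\omega:W\times W'\to\Omega$ and $\kappa>0$ such that:
\begin{itemize}
\item[(i)] for $y\in W$ and $y'\in W'$, the word $a(\omega(y,y'))$ and a fixed run give a regular path from $(y,q)$ to $(y',q')$, and all these paths lie in one compact subset of $Z$;
\item[(ii)] for $y\in W$, the map $y'\mapsto\omega(y,y')$ is injective and $|\det\partial_{y'}\omega|\ge\kappa\vol\Omega$.
\end{itemize}
The cubes $W$ and $W'$ can be taken arbitrarily small.
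\end{lemma}

\begin{proof}
Take a regular path between the two states, of length $k$. Select $n$ scalar input coordinates with respect to which the derivative of the endpoint is invertible. Let $a(w)$ be the input word with these coordinates replaced by $w$, where $w$ ranges over a small cube $\Omega$ around their nominal value. The implicit function theorem solves $\varphi_k(y,a(w))=y'$ as $w=\omega(y,y')$ near $(y_\ast,y'_\ast)$. This equation shows that $\omega(y,\cdot)$ is injective with invertible derivative. The other claims follow by continuity for small $W$ and $W'$.
\end{proof}

We call the data of Lemma \ref{lem:conn} a \emph{connector}. The lemma shows that the transitive relation $\Rightarrow$ is open. On the set $\{z:z\Rightarrow z\}$, the condition ``$z\Rightarrow z'$ and $z'\Rightarrow z$'' is an equivalence relation. Its equivalence classes, called \emph{classes} in the sequel, are open, so there are countably many. They play the role of the interiors of the control sets of \cite{CKl00}.

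A class $D$ is \emph{reachable} from $x\in\R^n$ if a path leads into $D$ from $(x,q_0)$, for some initial node $q_0$. In that case $(x,q_0)\Rightarrow z$ for all $z\in D$. The set of points from which $D$ is reachable is therefore open.

\begin{lemma}\label{lem:limit}
Assume (H2), and consider an infinite path whose states and inputs lie in compact subsets of $Z$ and $U$. All accumulation points of its states belong to one class, and the path eventually stays in a compact subset of that class.
\end{lemma}

\begin{proof}
Let $z_{t_i}\to z$ with $t_i\to\infty$. Along a subsequence, the portions of the path between times $t_i-\ell$ and $t_i+\ell$ converge to a path from some $z^-$ through $z$ to some $z^+$. By (H2), $z^-\Rightarrow z\Rightarrow z^+$. By openness, $z_{t_i-\ell}\Rightarrow z\Rightarrow z_{t_i+\ell}$ for large $i$.

Now let $z,\hat z$ be accumulation points, possibly equal. By the above there are $s<t$ with $z\Rightarrow z_s$ and $z_t\Rightarrow\hat z$, whence $z\Rightarrow\hat z$. So the compact set of accumulation points lies in one class. The path approaches this set, and the class is open.
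\end{proof}

\section{Symbolic Control Design at the Least Bandwidth}

\begin{definition}
For compact sets $C\subset Z$, $V\subset U$ and a word $\bu\in V^T$, let $S(C,\bu)$ be the compact set of points $x$ such that some path with input $\bu$ starts at some $(x,q)$ and has all its states in $C$. Set
\[
v_T(C,V)=\sup_{\bu\in V^T}\vol S(C,\bu),\qquad
\esc(C,V)=\liminf_{T\to\infty}\frac{-\log v_T(C,V)}{T}.
\]
The \emph{escape rate} $\esc(D)\ge0$ of a class $D$ is the infimum of $\esc(C,V)$ over compact $C\subset D$ and $V\subset U$. Finally,
\[
e(x)=\inf\{\esc(D): D\text{ is reachable from }x\}.
\]
\end{definition}

The function $e$ is upper semicontinuous, so it has a maximum on $X_0$, possibly $+\infty$. We first show that the surviving trajectories can be closed into a loop by a single connector.

\begin{lemma}\label{lem:loop}
Let $\esc(D)<R$. There are compact sets $C\subset D$, $V\subset U$ and a connector with $W\times\{q\}\subset D$ and $W'\times\{q'\}\subset D$ such that the following holds for arbitrarily large $T$. There are $\bu\in V^T$ and a compact set $S\subseteq W'$ with
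\[
\vol S\ge2^{-RT}
\]
such that, for each $y\in S$, a path in $C$ with input $\bu$ leads from $(y,q')$ to $\frac12W\times\{q\}$.
\end{lemma}

\begin{proof}
Choose $C,V,R'$ with $\esc(C,V)<R'<R$. Each pair in $C\times C$ has a connector whose cubes lie in $D$. By compactness, finitely many of the sets $(\frac12W\times\{q\})\times(W'\times\{q'\})$ cover $C\times C$. For arbitrarily large $T$ there is $\bu\in V^T$ with $\vol S(C,\bu)\ge2^{-R'T}$.

For each member of the cover, consider the points of $S(C,\bu)$ that start a path in $C$ with input $\bu$ whose pair (last state, first state) lies in that member. These finitely many sets are compact and cover $S(C,\bu)$. For large $T$ one of them has volume at least $2^{-RT}$, and some connector is selected for infinitely many $T$.
\end{proof}

The next result is the control design. It does not require (H2).

\begin{proposition}\label{prop:design}
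If $e(x)<B\tau$ for all $x\in X_0$, then a symbolic scheme enforces $\mathcal Q$ at bandwidth $B$.
\end{proposition}

\begin{proof}
By compactness there are $R<B\tau$ and finitely many classes with escape rate less than $R$, such that one of them is reachable from each point of $X_0$.

\emph{Step 1: a codebook for each class.} Apply Lemma \ref{lem:loop} to one of these classes and put $p=k+T$. Call \emph{nominal} a path that follows the connector from a point of $W$ to a point of $S$, and then follows the path given by that lemma. The states and inputs of nominal paths lie in compact sets $Z_1\subset Z$ and $V_1\subset U$ that do not depend on $T$.

Choose $r>0$ so that the closed $r$-neighborhoods $Z_2,V_2$ of $Z_1,V_1$ lie in $Z,U$, and the closed $r$-neighborhood of $\frac12W$ lies in $W$. Let $L\ge2$ bound $\|\partial_xF\|$ on $Z_2\times V_1$, and put $\delta=rL^{-p}/6$. Let $\mathcal N\subset W$ be a $\delta$-net of $W$ with $\log\#\mathcal N=O(T)$.

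Fix $y\in\mathcal N$. By Lemma \ref{lem:conn}(ii), a uniform random point of $\Omega$ lies in $\omega(y,S)$ with probability at least $\kappa2^{-RT}$. Draw
\[
M=\bigl\lceil\kappa^{-1}2^{RT}(1+\ln\#\mathcal N)\bigr\rceil
\]
independent points. The probability that they miss $\omega(y,S)$ for some $y\in\mathcal N$ is at most $\#\mathcal N\exp(-M\kappa2^{-RT})<1$. Hence there is a list of at most $M$ concatenated words $a(w)\bu$ such that each $y\in\mathcal N$ can be assigned a word that produces a nominal path from $(y,q)$.

An index in this list takes $b=RT+O(\log T)$ bits. Since $R<B\tau$, we can fix $T$ so large that
\begin{equation}\label{eq:time}
b/B+\Delta_{\max}\le p\tau .
\end{equation}
Moving the starting point by at most $3\delta$ moves a nominal path by at most $3\delta L^p=r/2$. For all small $\mu_u$, rounding the inputs to $\mu_u\mathbb Z^m$ keeps them in $V_2$ and adds at most $r/2$ to this deviation. Thus:
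\begin{itemize}
\item[($\ast$)] If $y\in\mathcal N$ and $|x-y|\le3\delta$, the rounded word assigned to $y$ leads from $(x,q)$ to $W\times\{q\}$ along a path in $Z_2$.
\end{itemize}

\emph{Step 2: starting words.} For $x\in X_0$, choose a reachable class from the finite family and a path from $(x,q_0)$, with $q_0$ initial, to $(y,q)$ for some $y\in\mathcal N$. Append to its input the word assigned to $y$. The resulting word has length at least $p$. By continuity and ($\ast$), there is a compact neighborhood of $x$ which, for all small $\mu_u$, the rounded word takes into $W\times\{q\}$ within a compact subset of $Z$.

The interiors of finitely many such neighborhoods cover $X_0$. Fix $\mu_u$ small enough for all of them and for all the codebooks. If $\mu_x$ is small compared with a Lebesgue number of this cover, then $[x_0]_{\mu_x}$ determines a class and a starting word that are valid for $x_0$.

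\emph{Step 3: the scheme.} The controller plays one word after another, beginning with the starting word. Suppose that a word $\mathbf v$ of length $p'\ge p$, known at both ends, begins at step $t$ and will end with $x_{t+p'}\in W$. The encoder forms the prediction
\[
\hat x=\varphi_{p'}([x_t]_{\mu_x},\mathbf v),
\]
finds a point $y\in\mathcal N$ nearest to $\hat x$, and sends the index of the word assigned to $y$. By \eqref{eq:time}, this index arrives by the end of $\mathbf v$.

There are finitely many words, and the states range over a fixed compact set. So $\mu_x$ can be chosen such that $|\hat x-x_{t+p'}|\le\delta$ in all cases. Then $|y-\hat x|\le2\delta$ and $|y-x_{t+p'}|\le3\delta$. Thus ($\ast$) applies to the next word, and by induction the scheme enforces $\mathcal Q$.

The schedule depends only on $[x_0]_{\mu_x}$. Each end stores the class, the current word, the position in it and the next index, and the encoder's computation is a finite table. Hence the scheme is symbolic.
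\end{proof}

\begin{proposition}\label{prop:converse}
Assume (H2). If some scheme enforces $\mathcal Q$ at bandwidth $B$, then $e(x)\le B\tau$ for all $x\in X_0$.
\end{proposition}

\begin{proof}
Fix the delays and, for each initial state, a closed-loop path in $Z'$ with inputs in $U'$. Let $D$ be a class with $\esc(D)>B\tau$, let $C\subset D$ be compact, and let $s\ge0$. Consider the closed-loop paths that stay in $C$ from step $s$ on. By \eqref{eq:count}, for every $T$ their states $x_s$ lie in a set of volume at most
\[
\#\sigma(X_0)\,2^{B\tau(s+T)}\,v_T(C,U').
\]
This tends to $0$ as $T\to\infty$, so these states form a null set. The finitely many maps $\varphi_s(\cdot,\bu)$, $\bu\in\mathcal W_s$, are local diffeomorphisms. Hence the corresponding initial states also form a null set.

Take the union over $s$, over such classes $D$, and over a countable exhaustion of each $D$ by compact sets. By Lemma \ref{lem:limit}, outside a null set of initial states the closed-loop path enters a class with escape rate at most $B\tau$.

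Now let $x\in X_0$ be arbitrary. Since $X_0$ is the closure of its interior, $x$ is a limit of points $x^i\in X_0$ outside that null set. Along a subsequence, the first $\ell$ steps of their paths $(z^i_t)$ converge to a path from $(x,q_0)$ to some $z$, with $q_0$ initial. By (H2) and openness, $(x,q_0)\Rightarrow z^i_\ell$ for large $i$. The class entered by the path of $x^i$ is then reachable from $x$.
\end{proof}

The two propositions together give the first main result.

\begin{theorem}\label{th:escape}
For the NCS of Section \ref{sec:ncs}, under (H1) and (H2) and for any delay bounds,
\[
\tau B^\ast=\tau B^\ast_{\sym}=\max_{x\in X_0}e(x).
\]
\end{theorem}

\section{A Variational Formula for the Escape Rate}

In this section we assume (H2) and express the escape rate through the linearized dynamics.

\begin{definition}
A \emph{motion} is the law $\nu$ of a stationary ergodic process $(z_t,u_t)_{t\in\mathbb Z}$ that is almost surely a path and takes values in a compact subset of $Z\times U$. Let $A(t,s)$ be the transition matrices of the sequence $A_t=\partial_xF(x_t,u_t)$. We set
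\[
\lambda^+(\nu)=\lim_{N\to\infty}\tfrac1N\log\|A(N,0)\|_\wedge\qquad\text{(almost surely)}.
\]
For a finite Borel partition $\xi$ of $\R^n$, let $\xi(x)$ be the element containing $x$, and set
\[
h(\nu,\xi)=\lim_{N\to\infty}\tfrac1N\,\Ent\bigl(\xi(x_0),\dots,\xi(x_{N-1})\,\big|\,u_0,\dots,u_{N-1}\bigr).
\]
The \emph{entropy of the state given the input} is $h(\nu)=\sup_\xi h(\nu,\xi)$.
\end{definition}

Both limits exist by subadditivity. Almost every path accumulates at every point of the support of $z_0$. By Lemma \ref{lem:limit}, this support lies in one class $D$, and we say that $\nu$ is a motion \emph{in} $D$.

We use Oseledets' theorem in the following form \cite{A98}. Let $(A_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence of matrices that are bounded together with their inverses. There are numbers $\lambda_i$ and invariant splittings $\R^n=\bigoplus_iE^i_t$, given by a measurable function of the shifted sequence, such that almost surely:
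\begin{itemize}
\item $t^{-1}\log|A(t,0)v|\to\lambda_i$ as $t\to\infty$, uniformly over unit vectors $v\in E_0^i$;
\item the norms of the projections of the splitting at time $t$ grow subexponentially.
\end{itemize}
Let $E^u_t$ be the sum of the spaces with $\lambda_i>0$ and $E^c_t$ the sum of the others, with associated projections $\pi^u_t,\pi^c_t$. Both $\|A(t,0)\|_\wedge$ and $|\det A(t,0)|_{E_0^u}|$ have exponential growth rate $\sum_i\max\{\lambda_i,0\}\dim E_0^i$.

\begin{lemma}\label{lem:ball}
Let $\nu$ be a motion and $\gamma,\rho>0$. For almost every path, with input $\bu=(u_0,u_1,\dots)$, and for all large $N$,
\begin{equation}\label{eq:ball}
\vol\{y:|\varphi_t(y,\bu)-x_t|\le\rho\text{ for }0\le t\le N\}\ge2^{-N(\lambda^+(\nu)+\gamma)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a typical path and $\eta>0$. The norm of $A(t,s)$ on $E^i_s$ is $2^{(t-s)\lambda_i+o(N)}$, uniformly for $s,t\in[0,N]$. Hence, for large $N$,
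\[
\|A(t,s)\pi_s^c\|\le2^{\eta N},\qquad\|A(s,t)\pi^u_t\|\le2^{\eta N}\qquad(0\le s\le t\le N).
\]
For $d=(d_0,\dots,d_N)\in(\R^n)^{N+1}$ define the residuals $g_t=x_{t+1}+d_{t+1}-F(x_t+d_t,u_t)$ and the map
\[
\Phi(d)=(\pi_0^cd_0,\ g_0,\dots,g_{N-1},\ \pi^u_Nd_N)\in E_0^c\times(\R^n)^N\times E^u_N .
\]
On both product spaces we use the maximum of the norms of the components. The derivative $\mathcal L=D\Phi(0)$ is invertible, since $\mathcal Ld=(\alpha,g,\beta)$ is solved by
\[
d_t=A(t,0)\alpha+A(t,N)\beta+\sum_{s<t}A(t,s+1)\pi^c_{s+1}g_s-\sum_{s\ge t}A(t,s+1)\pi^u_{s+1}g_s .
\]
Thus $\|\mathcal L^{-1}\|\le\Gamma:=(N+2)2^{\eta N}$.

Put $r=2^{-2\eta N}$. Since $F$ is $C^2$, on the ball of radius $r$ and for large $N$ we have
\[
\|\mathcal L^{-1}D\Phi-I\|=O(\Gamma r)\le\frac1{2n(N+1)}.
\]
This has two consequences. First, $|\det D\Phi|\le2|\det\mathcal L|$ on that ball. Second, by the contraction principle, the image of that ball contains the ball of radius $r/(2\Gamma)$ around $0$.

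Let $Y$ be the set of $d_0$ such that the deviations $d_t=\varphi_t(x_0+d_0,\bu)-x_t$ have norm at most $r$ for $0\le t\le N$. Put $\Psi(d_0)=(\pi^c_0d_0,\pi^u_Nd_N)$. Taking all residuals equal to zero, we see that $\Psi(Y)$ contains the ball of radius $r/(2\Gamma)$ in $E_0^c\times E_N^u$.

The change of variables $d\mapsto(d_0,g_0,\dots,g_{N-1})$ has Jacobian $1$. So $|\det D\Psi|=|\det D\Phi|$ where the residuals vanish. Therefore, on $Y$,
\[
|\det D\Psi|\le2|\det D\Psi(0)|=c\,\bigl|\det A(N,0)|_{E^u_0}\bigr|,
\]
with $c$ independent of $N$. Since $\vol\Psi(Y)\le\int_Y|\det D\Psi|$, we obtain
\[
\vol Y\ge2^{-N(\lambda^+(\nu)+(3n+1)\eta)}
\]
for large $N$. It remains to take $\eta=\gamma/(3n+1)$ and to note that $r\le\rho$ eventually.
\end{proof}

The next result is the controlled counterpart of an inequality in \cite{Y90}.

\begin{proposition}\label{prop:le}
If $\nu$ is a motion in $D$, then $\esc(D)\le\lambda^+(\nu)-h(\nu)$.
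\end{proposition}

\begin{proof}
Fix a partition $\xi$ and $\gamma>0$. Choose a compact subset of each element of $\xi$. Let $\zeta(x)$ be a blank symbol if $x$ lies in one of these compact sets, and $\zeta(x)=\xi(x)$ otherwise. We take the compact sets so large that $\Ent(\zeta(x_0))\le\gamma$. Let $\rho>0$ be so small that their mutual distances exceed $2\rho$, and that the closed $\rho$-neighborhood $C$ of the support of $z_0$ lies in $D$. Let $V$ be the support of $u_0$. We discard the null set of paths that leave these supports.

Let $\mathcal E_N$ be the event \eqref{eq:ball}. Its probability tends to $1$. Consider paths in $\mathcal E_N$ that have, during the first $N$ steps, the same input word $\bu$, the same $\zeta$-word and pairwise different $\xi$-words. Any two of them are more than $2\rho$ apart at some step. So their sets in \eqref{eq:ball} are disjoint subsets of $S(C,\bu)$, and there are at most $v_N(C,V)2^{N(\lambda^+(\nu)+\gamma)}$ such paths.

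Conditioning on the $\zeta$-word and on the indicator of $\mathcal E_N$ now gives
\begin{align*}
&\Ent\bigl(\xi(x_0),\dots,\xi(x_{N-1})\,|\,u_0,\dots,u_{N-1}\bigr)\\
&\qquad\le N\gamma+1+(1-\nu(\mathcal E_N))N\log\#\xi+\log v_N(C,V)+N(\lambda^+(\nu)+\gamma).
\end{align*}
Hence $h(\nu,\xi)\le\lambda^+(\nu)-\esc(D)+2\gamma$. Since $\xi$ and $\gamma$ are arbitrary, the claim follows.
\end{proof}

For the reverse inequality we have to construct a motion with large entropy from a bound on volumes alone.

\begin{proposition}\label{prop:ge}
If $\esc(D)<R$ and $\gamma>0$, there is a motion $\nu$ in $D$ with $\lambda^+(\nu)-h(\nu)\le R+\gamma$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:loop}, with $T$ so large that $p=T+k$ satisfies $|\log\kappa|+1\le\gamma p$.

\emph{Step 1: joining independent pieces.} For $y\in S$ write $\bar y=\varphi_T(y,\bu)\in W$, and for $w\in\Omega$ write $g_w=\varphi_p(\cdot,\bu\,a(w))$. Given any sequence $(y_j)\in S^{\mathbb Z}$, set
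\[
w_j=\omega(\bar y_j,y_{j+1}),\qquad\text{so that}\qquad y_{j+1}=g_{w_j}(y_j).
\]
This defines a two-sided path through the states $(y_j,q')$, within fixed compact subsets of $Z$ and $U$. The run is chosen as a Borel function of $y_j$, for instance the first suitable one in a fixed order. The derivative over the $j$th block is
\[
Dg_{w_j}(y_j)=J(\bar y_j,y_{j+1})\,\partial_x\varphi_T(y_j,\bu),
\]
where $J$, the state derivative along the connector, is continuous and invertible on $W\times W'$.

Let $\mathcal G\subseteq S^N$ be compact with positive volume. Draw consecutive groups of $N$ points $y_j$ independently and uniformly from $\mathcal G$, and shift time by an independent uniform element of $\{0,\dots,Np-1\}$. The resulting process is stationary. It is ergodic, being a factor of a tower of constant height over a Bernoulli shift. So it defines a motion $\nu_{\mathcal G}$ in $D$.

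Begin with $N=1$ and $\mathcal G=S$, so that the $y_j$ are independent. Apply Oseledets' theorem to the block derivatives, now indexing the splittings by $j$. Let $\Lambda=p\lambda^+(\nu_S)$ be the sum of their positive exponents. If $\Lambda=0$, the motion $\nu_S$ has the required property. Otherwise let $\chi$ be the least positive exponent and $d=\dim E^u_j$. Fix $\eta>0$ with $\eta<\chi/3$ and $(n+4)\eta\le\frac12$.

\emph{Step 2: selecting groups with a common invariant cone.} Let $(\bar y_\ast,y_\ast,\pi)$ be a point in the support of
\[
\theta_j=(\bar y_{j-1},y_j,\pi^u_j).
\]
Then $\pi$ is a projection of rank $d$. Let $E^u$ be its range and $E^c$ its kernel. From now on we measure lengths and volumes in subspaces with an inner product for which $E^u\perp E^c$. This does not affect Lyapunov exponents.

The matrix $P_j=\pi_j^u\pi+\pi^c_j(I-\pi)$ is close to $I$ when $\pi^u_j$ is close to $\pi$, and it then maps $E^u,E^c$ onto $E^u_j,E^c_j$. Choose a small neighborhood $O$ of $(\bar y_\ast,y_\ast,\pi)$, independently of $N$. Bernoulli shifts are mixing, so the probability that $\theta_0,\theta_N\in O$ has a positive limit $4c$ as $N\to\infty$. On this event the derivative over $N$ blocks equals $P_N\diag(A^u,A^c)P_0^{-1}$, with $A^u,A^c$ acting on $E^u,E^c$. For large $N$, by Oseledets' theorem, with probability at least $2c$ we have both $\theta_0,\theta_N\in O$ and
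\begin{equation}\label{eq:rates}
\|(A^u)^{-1}\|\le2^{-N(\chi-\eta)},\quad\|A^c\|\le2^{N\eta},\quad\bigl|\log|\det A^u|-N\Lambda\bigr|\le N\eta .
\end{equation}
Consider the groups $(y_0,\dots,y_{N-1})$ given which this event has positive conditional probability. They contain a compact set $\mathcal G$ with
\begin{equation}\label{eq:G}
\vol\mathcal G\ge c\,(\vol S)^N\ge c\,2^{-NRT}.
\end{equation}

Each group in $\mathcal G$ extends to a sequence in the event just described, with some next point $y_N$. Suppose that the group is followed instead by another group in $\mathcal G$, with first point $y'$. The derivative over the $N$ blocks is then multiplied on the left by
\[
J(\bar y_{N-1},y')\,J(\bar y_{N-1},y_N)^{-1}.
\]
Both $y'$ and $y_N$ are close to $y_\ast$, so this factor is close to $I$. Thus, if $O$ was chosen small enough, along every path of $\nu_{\mathcal G}$ the derivative over each group has the form
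\begin{equation}\label{eq:form}
\mathcal A=P\diag(A^u,A^c)P',\qquad\|P-I\|,\ \|P'-I\|\le\tfrac1{20},
\end{equation}
with $A^u,A^c$ as in \eqref{eq:rates}.

Let $\mathcal K=\{v:|(I-\pi)v|\le|\pi v|\}$. For large $N$, the matrices \eqref{eq:form} have the following properties.
\begin{itemize}
\item[(a)] $\mathcal A\mathcal K\subseteq\mathcal K$, even if $\frac1{20}$ is replaced by $\frac1{10}$. Indeed, the ratio $|(I-\pi)v|/|\pi v|$ is at most $2$ after applying $P'$. It is at most $2\cdot2^{-N(\chi-2\eta)}\le\frac12$ after the diagonal factor, and at most $1$ after $P$.
\item[(b)] On each $d$-dimensional subspace contained in $\mathcal K$, the matrix $\mathcal A$ multiplies volume by at least $3^{-d}|\det A^u|\ge2^{N(\Lambda-2\eta)}$. Indeed, $P$ and $P'$ each multiply $d$-volume by at least $(19/20)^d$. After $P'$, projecting onto $E^u$ multiplies it by at least $5^{-d/2}$. This projection commutes with the diagonal factor and never increases volume.
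\item[(c)] $\|\mathcal A\|_\wedge\le(21/20)^{2n}|\det A^u|\,2^{nN\eta}\le2^{N(\Lambda+(n+2)\eta)}$.
\end{itemize}
Fix such an $N$, with also $|\log c|\le N/2$. By (c),
\begin{equation}\label{eq:lyap}
p\,\lambda^+(\nu_{\mathcal G})\le\Lambda+(n+2)\eta .
\end{equation}

Let $g=g_{w_{N-1}}\circ\dots\circ g_{w_0}$ be the map over one group of such a path, so that $Dg(y_0)=\mathcal A$. By compactness, there is $\delta>0$, the same for all groups, such that $|y-y_0|\le\delta$ implies
\[
|g(y)-g(y_0)-\mathcal A(y-y_0)|\le\tfrac1{30}|\mathcal A(y-y_0)|.
\]
Then $g(y)-g(y_0)=P''\mathcal A(y-y_0)$ for a matrix $P''$ with $\|P''-I\|\le\frac1{30}$, and $\|P''P-I\|\le\frac1{10}$. So (a) gives:
\begin{itemize}
\item[(d)] If $y-y_0\in\mathcal K\setminus\{0\}$ and $|y-y_0|\le\delta$, then $g(y)-g(y_0)\in\mathcal K\setminus\{0\}$.
\end{itemize}

\emph{Step 3: the entropy of $\nu_{\mathcal G}$.} Let $\xi$ be a finite Borel partition whose elements meeting $S$ have diameter at most $\delta$. Take $M$ independent groups, with points $y_0,\dots,y_{MN-1}$, and put
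\[
\bw=(w_0,\dots,w_{MN-2}),\qquad\bxi=\bigl(\xi(y_0),\xi(y_N),\dots,\xi(y_{(M-1)N})\bigr).
\]
For fixed values of $\bw$ and $\bxi$, let $Y$ be the Borel set of first points $y_0$ of the elements of $\mathcal G^M$ that produce these values. We claim that
\begin{equation}\label{eq:Y}
\vol Y\le c_1\,2^{-MN(\Lambda-2\eta)},
\end{equation}
with $c_1$ independent of $M$, $\bw$ and $\bxi$.

Given $\bw$, the point $\pi y_{(M-1)N}$ is a $C^1$ function of $y_0$. Restrict this function to the intersection of $Y$ with a translate of $E^u$. By (d), applied $M-1$ times, the restriction is injective. By (a) and (b), its Jacobian is at least $2^{-d/2}2^{(M-1)N(\Lambda-2\eta)}$. Its image lies in the bounded set $\pi S$. The change of variables formula on each translate, followed by Fubini's theorem, proves \eqref{eq:Y}.

The map $(y_0,\dots,y_{MN-1})\mapsto(y_0,\bw)$ is injective and has a block triangular derivative. By Lemma \ref{lem:conn}(ii), its Jacobian is at least $(\kappa\vol\Omega)^{MN-1}$. Take as reference measure for $\bw$ the uniform probability on $\Omega^{MN-1}$. Then $(y_0,\bw)$ has density at most $(\vol\mathcal G)^{-M}\kappa^{-(MN-1)}$. By \eqref{eq:Y}, the joint density of $(\bxi,\bw)$ satisfies
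\[
\varrho(\bxi,\bw)\le c_1\kappa\left(\frac{2^{-N(\Lambda-2\eta)}}{\kappa^N\vol\mathcal G}\right)^{M}.
\]
We have $\Ent(\bxi|\bw)=-\mathbb E\log\varrho(\bxi,\bw)+\mathbb E\log\varrho(\bw)$, where $\varrho(\bw)$ is the marginal density. The last term is a relative entropy, hence nonnegative. With \eqref{eq:G} this yields
\begin{equation}\label{eq:H}
\Ent(\bxi|\bw)\ge MN\bigl(\Lambda-2\eta+\log\kappa-RT-\tfrac12\bigr)-\log(c_1\kappa).
\end{equation}

Consider a window of $L$ steps of $\nu_{\mathcal G}$, and take the $M=\lceil L/(Np)\rceil+2$ groups beginning with the one in which the window starts. Given the time shift, the inputs in the window are a function of $\bw$, and the $\xi$-word of the window contains all but at most three entries of $\bxi$. Conditioning does not increase entropy. So the conditional entropy of this $\xi$-word given the inputs in the window is at least $\Ent(\bxi|\bw)-3\log\#\xi$. Letting $L\to\infty$ in \eqref{eq:H}, we get
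\[
p\,h(\nu_{\mathcal G})\ge\Lambda-2\eta+\log\kappa-RT-\tfrac12 .
\]
Subtracting this from \eqref{eq:lyap} gives
\[
\lambda^+(\nu_{\mathcal G})-h(\nu_{\mathcal G})\le\frac{RT+|\log\kappa|+1}{p}\le R+\gamma. \qedhere
\]
\end{proof}

\section{The Data-Rate Theorem}

Under (H2), call a motion \emph{reachable} from $x$ if its class is. Equivalently, a path leads from $(x,q_0)$, with $q_0$ initial, to the support of $z_0$. Propositions \ref{prop:le} and \ref{prop:ge}, together with Theorem \ref{th:escape}, give the main result of the paper.

\begin{theorem}\label{th:main}
Consider the NCS of Section \ref{sec:ncs} and assume (H1) and (H2). For every class $D$,
\[
\esc(D)=\inf\{\lambda^+(\nu)-h(\nu):\nu\text{ is a motion in }D\}.
\]
Consequently, for any delay bounds,
\[
\tau B^\ast=\tau B^\ast_{\sym}=\max_{x\in X_0}\ \inf\{\lambda^+(\nu)-h(\nu):\nu\text{ is reachable from }x\}.
\]
\end{theorem}

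A periodic path with a uniformly distributed phase is a motion with $h=0$. The next result shows when bounds from periodic trajectories, as in \cite{K11a}, are exact.

\begin{corollary}
Assume (H1) and (H2). Let $e_{\mathrm{per}}(x)$ be the infimum of $\lambda^+$ over the periodic paths reachable from $x$, and let $\bar h$ be the supremum of $h$ over all motions, or $0$ if there are none. Then
\[
\tau B^\ast\le\sup_{x\in X_0}e_{\mathrm{per}}(x)\le\tau B^\ast+\bar h .
\]
In particular, periodic paths determine the least bandwidth whenever $\bar h=0$.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{th:main}. For the second, let $\nu$ be reachable from $x$, let $z$ lie in the support of $z_0$, and take a connector from $z$ to $z$. By Poincar\'e recurrence, some typical path starts in the cube $W'$ and is in $W$, at the same node, at arbitrarily large times $N$. Closing it with the connector gives a periodic path in the same class, with
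\[
\lambda^+\le\frac{\log\|A(N,0)\|_\wedge+O(1)}{N+k}.
\]
Hence $e_{\mathrm{per}}(x)\le\lambda^+(\nu)\le\lambda^+(\nu)-h(\nu)+\bar h$. Now take the infimum over $\nu$ and apply Theorem \ref{th:main}.
\end{proof}

We next consider keeping the plant near a possibly chaotic invariant set by small inputs.

\begin{corollary}\label{cor:chaos}
Let $\bar u\in U$, and let $K$ be a compact invariant set of $F(\cdot,\bar u)$ that is the set of accumulation points of one of its forward orbits. Suppose that the linearization along every orbit in $K$ is controllable in $\ell$ steps. For every neighborhood $O$ of $K$ and every neighborhood of $\bar u$, there is a compact neighborhood $X_0$ of $K$ with the following property. If
\[
B\tau>\inf_\nu\bigl(\lambda^+(\nu)-h(\nu)\bigr),
\]
where $\nu$ ranges over the ergodic invariant measures on $K$ and $h$ is Kolmogorov--Sinai entropy, then a symbolic scheme keeps the samples in $O$ from all of $X_0$, with inputs in the given neighborhood of $\bar u$.
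\end{corollary}

\begin{proof}
Use the specification with one node, one loop and the set $O$. Shrink $O$ and $U$ to open neighborhoods on which all paths of length $\ell$ are regular, so that (H2) holds. By Lemma \ref{lem:limit}, $K$ lies in one class. Let $X_0$ be a finite union of closed balls in this class whose interiors cover $K$. Each $\nu$ defines a motion with constant input in the same class, and Theorem \ref{th:main} applies.
\end{proof}

If $K$ is hyperbolic, the variational principle identifies this infimum as minus the topological pressure of $-\log|\det\partial_xF|_{E^u}|$. This is the quantity that appears as a lower bound for local stabilization to isolated hyperbolic sets in \cite{K20}.

\section{An Illustrative Example}

The following plant, given directly in discrete time, shows the role of the automaton. Let $c_1=-\frac12$, $c_2=\frac12$ and
\[
O_i=(c_i-\tfrac14,c_i+\tfrac14)\times(-1,1),\qquad i=1,2 .
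\]
Let $G$ be a smooth horseshoe diffeomorphism of the plane with
\[
G(x^1,x^2)=\bigl(4(x^1-c_i),\ c_i+x^2/4\bigr)\quad\text{on }O_i,
\]
and let $F(x,u)=G(x)+u$ with $U=(-2,2)^2$. The specification has the two initial nodes $1,2$ and an irreducible adjacency matrix $\mathsf A$, with spectral radius $\rho(\mathsf A)$. Let $X_0$ be any closed ball in $O_1\cup O_2$. Assumptions (H1) and (H2) hold with $\ell=1$.

For any input word and any run with $T$ transitions, the initial states that follow this run have area at most $4^{-T}$. Counting runs shows that every class has escape rate at least $2-\log\rho(\mathsf A)$.

Conversely, with $u=0$, each two-sided run gives the path
\[
x^1_t=\sum_{j\ge0}4^{-j}c_{q_{t+j}},\qquad x^2_t=\sum_{j\ge0}4^{-j}c_{q_{t-1-j}}.
\]
It satisfies $|x^1_t-c_{q_t}|\le\frac16$ and $|x_t^2|\le\frac23$. The Markov chain of maximal entropy on the graph therefore defines a motion with $\lambda^+=2$ and $h\ge\log\rho(\mathsf A)$. This motion is reachable in one step from all of $X_0$. By Theorems \ref{th:escape} and \ref{th:main},
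\[
\tau B^\ast=\tau B^\ast_{\sym}=2-\log\rho(\mathsf A).
\]
Strict alternation between the two regions has a threshold of $2$ bits per sample. Forbidding only two consecutive visits to $O_2$ lowers it to $2-\log\frac{1+\sqrt5}2\approx1.31$ bits. Allowing all transitions lowers it to $1$ bit. Every periodic path has $\lambda^+=2$, so bounds from periodic trajectories cannot distinguish these specifications.

\section{Conclusions}

For disturbance-free $C^2$ plants satisfying (H2), with the controller at the actuator, we determined the least bandwidth at which an automaton specification can be enforced with a margin. It equals an open-loop escape rate and is given by a variational formula involving Lyapunov exponents and entropy. Finite-state implementation and bounded delays do not increase it. The codebooks we construct grow exponentially with the block length, and we give no bound on the block length needed near the threshold. When the network also makes the switching instants of the ZoH uncertain, as in \cite{BPD12}, the lower bound remains valid for any architecture that satisfies \eqref{eq:count}, but we do not claim that it is attained.

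\begin{thebibliography}{99}

\bibitem{A98} L. Arnold. \emph{Random Dynamical Systems}. Springer, 1998.

\bibitem{BPD12} A. Borri, G. Pola, and M. D. Di Benedetto. Integrated symbolic design of unstable nonlinear networked control systems. arXiv preprint, September 2012.

\bibitem{BPD19} A. Borri, G. Pola, and M. D. Di Benedetto. Design of symbolic controllers for networked control systems. \emph{IEEE Trans. Automat. Control}, 64, 2019. arXiv:1404.0237.

\bibitem{BR75} R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.}, 29, 1975.

\bibitem{CK09} F. Colonius and C. Kawan. Invariance entropy for control systems. \emph{SIAM J. Control Optim.}, 48, 2009.

\bibitem{CKl00} F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{DK16} A. Da Silva and C. Kawan. Invariance entropy of hyperbolic control sets. \emph{Discrete Contin. Dyn. Syst.}, 36, 2016.

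\bibitem{Ka80} A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. \emph{Publ. Math. IH\'ES}, 51, 1980.

\bibitem{K11a} C. Kawan. Invariance entropy of control sets. \emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{K11b} C. Kawan. Lower bounds for the strict invariance entropy. \emph{Nonlinearity}, 24, 2011.

\bibitem{K20} C. Kawan. Control of chaos with minimal information transfer. arXiv preprint, 2020.

\bibitem{KD18} C. Kawan and A. Da Silva. Invariance entropy for a class of partially hyperbolic sets. \emph{Math. Control Signals Systems}, 30, 2018.

\bibitem{LY88} F. Ledrappier and L.-S. Young. Entropy formula for random transformations. \emph{Probab. Theory Related Fields}, 80, 1988.

\bibitem{M81} R. Ma\~n\'e. A proof of Pesin's formula. \emph{Ergodic Theory Dynam. Systems}, 1, 1981.

\bibitem{NEMM04} G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran. Topological feedback entropy and nonlinear stabilization. \emph{IEEE Trans. Automat. Control}, 49, 2004.

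\bibitem{R57} C. A. Rogers. A note on coverings. \emph{Mathematika}, 4, 1957.

\bibitem{TM04} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{TKZ22} M. S. Tomar, C. Kawan, and M. Zamani. Numerical over-approximation of invariance entropy via finite abstractions. \emph{Systems Control Lett.}, 170, 2022.

\bibitem{Y26} S. Yao. Invariance entropy in the dust. arXiv:2607.02279, 2026.

\bibitem{Y90} L.-S. Young. Some large deviation results for dynamical systems. \emph{Trans. Amer. Math. Soc.}, 318, 1990.

\end{thebibliography}

\end{document}
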